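# On the q-Value of a Monotone LCP with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye's homogeneous and self-dual algorithm sorts monotone linear complementarity problems (LCP) into four cases, by feasibility and by an invariant called the q-value. We ask what happens when the data are fixed and each complementary pair receives a random sign. For every monotone LCP, degenerate or not, we find the exact probabilities of the four cases and the exact law of the q-value. For integer data bounded by $U$ and a positive definite matrix of order $n$, all but a fraction $1/n$ of the sign patterns have a q-value of magnitude at most $(nU)^{O(\log n\log\log n)}$. The exponent is sharp up to the factor $\log\log n$. On these patterns, unless $x=0$ is the solution, the algorithm attains exact feasibility in $O(\sqrt n\log n\log\log n\log(nU))$ iterations, against the worst-case bound $O(\sqrt nL)$. We also prove a weaker size bound for integer convex quadratic programs with a feasible interior.

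**Key words:** Linear complementarity problem, homogeneous and self-dual model, sign-invariant model, random principal submatrix.

## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem asks for $(x,s)$ such that

$$LCP(M,q)\qquad s=Mx+q,\quad (x,s)\ge 0,\quad x^Ts=0 .$$

It is *feasible* if the first two conditions can be met, and it has a *feasible interior* if they can be met with $(x,s)>0$. We assume throughout that $M$ is monotone, meaning that $M+M^T$ is positive semi-definite. A feasible problem then has a nonempty polyhedron of solutions, on which $q^Tx=-x^TMx$ is constant [2, 6]. Ye [18] calls this constant the *q-value*. His algorithm distinguishes four cases:

- (A) there is a feasible interior, and the q-value is negative;
- (B.a) the problem is infeasible;
- (B.b) the problem is feasible, and the q-value is zero;
- (B.c) the problem is feasible without a feasible interior, and the q-value is negative.

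In Case (A) the algorithm has two phases, and the first ends at an exactly feasible point. The overall bound is $O(\sqrt nL)$ iterations, where $L$ is the binary length of the data. The factor $L$ allows for solutions of exponential size. Bounds of this type also underlie the initialization of recent methods such as [14].

How often does each case occur, and how large is a typical q-value? We answer this in the sign-invariant model, where the data are arbitrary and only the directions of the inequalities are random. Continuous random data would miss Case (B.c), which is ill-posed [18]. Our results are as follows.

- For any monotone data, the q-value has the same law as the corresponding value of a random principal system of linear equations. The nullities of these systems determine how often a feasible interior exists.
- For integer data bounded by $U$ with $M+M^T$ positive definite, the solution and the q-value are quasi-polynomially bounded for almost all signs. The worst case is $U^{\Omega(n)}$. The key step is that most principal submatrices of *any* integer positive definite matrix are quasi-polynomially conditioned.
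- For those data and signs, the factor $L$ in the length of Ye's first phase can be replaced by $\log n\log\log n\log(nU)$.
- For integer convex quadratic programs, all but a small constant fraction of the signs give either no feasible interior or a solution whose norm has logarithm $O(\sqrt n\log^2 n\log(nU))$. In Case (B.c) the logarithm of the q-value's magnitude can be $\Omega(n/\log n)$ for almost all signs.

The sign-invariant model has been used to compute feasibility probabilities for linear programs [1, 15], pivot counts [3, 17], and the curvature of the central path [7, 8], under genericity assumptions on some or all of the data. Probabilistic bounds for interior-point algorithms, such as [5], draw the data from a continuous distribution. We know of no earlier bound of the above kind on the size of solutions in the sign-invariant model.

Below, $n\ge4$, norms are Euclidean, and the constants in $O(\cdot)$ are absolute.

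## 2 A sign-invariant LCP model

An *orientation* is a diagonal matrix $D$ with diagonal entries $\pm1$. Let $LCP_D$ be the monotone problem $LCP(DMD,Dq)$. In the original variables it reads

$$(LCP_D)\qquad s=Mx+q,\quad Dx\ge0,\quad Ds\ge0,\quad x^Ts=0 .$$

Let $v(D)=-q^Tx\ge0$ be the magnitude of its q-value, and put $v(D)=\infty$ if it is infeasible. Probabilities over $D$ refer to the uniform distribution.

For $I\subseteq\{1,\dots,n\}$, consider the *principal system*

$$M_{II}x_I+q_I=0 .$$

Let $\nu(I)$ be the nullity of $M_{II}$. Put $w(I)=-q_I^Tx_I$ if the system has a solution $x_I$, and $w(I)=\infty$ otherwise. For the empty set, $\nu=w=0$. Monotonicity gives $\ker M_{II}=\ker M_{II}^T$. Hence $q_I$ is orthogonal to this kernel whenever the system is solvable, and $w(I)$ is well defined.

**Theorem 1.** *Let $M$ be monotone and $q$ be arbitrary.*

i. *For every $t\in[0,\infty]$,*
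$$\#\{D: v(D)=t\}=\#\{I: w(I)=t\}.$$

ii. *For every finite $t$,*
$$\#\{D: v(D)=t,\ LCP_D\text{ has a feasible interior}\}=\sum_{I:\,w(I)=t}(-1)^{\nu(I)} .$$

iii. *These numbers do not change when $M$ is replaced by $M^T$.*

Some special cases are known. For nondegenerate problems with positive principal minors, (i) comes from the bijection between bases and sign vectors in [16]. For symmetric $M$ it follows from Lawrence's theory of orthants met by a convex set [11]; see [10] for network versions. For symmetric $M$ and $q=0$, (ii) is the Winder–Zaslavsky formula for the number of regions of a hyperplane arrangement [19]. The sum is then a real analogue of an evaluation of the interlace polynomial [4]. Our proof extends the Euler characteristic method of [19].

**Proof.** We first recall why the solution set of a feasible monotone LCP is bounded exactly when there is a feasible interior. If $(x^0,s^0)>0$ is feasible, monotonicity gives $x^Ts^0+s^Tx^0\le (x^0)^Ts^0$ for every solution. If there is no such point, separation gives $d\ge0$, $d\neq0$, with $M^Td\le0$ and $q^Td\le0$. Then $d^TMd=0$, so $Md=-M^Td\ge0$. Every solution satisfies $d^Ts+x^TMd=q^Td\le0$. Both terms on the left therefore vanish, and $x+\alpha d$ is a solution for all $\alpha\ge0$.

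Let $S_D$ be the set of $x$ solving $LCP_D$, and let

$$A_I=\{x: x_i=0\ (i\notin I),\ (Mx+q)_i=0\ (i\in I)\}.$$

Writing $[S]$ for the indicator function of a set $S$, we claim that

$$\sum_D[S_D]=\sum_I[A_I]. \tag{1}$$

Fix $x$ and let $s=Mx+q$. If some $x_is_i\ne0$, both sides vanish at $x$. Otherwise, an index with $(x_i,s_i)\ne(0,0)$ determines both $D_{ii}$ and whether $i\in I$. An index with $x_i=s_i=0$ leaves both choices free. This proves (1).

The function $-q^Tx$ is constant on each set in (1). Restricting to $\{x:-q^Tx=t\}$, for finite $t$, gives

$$\sum_{D:\,v(D)=t}[S_D]=\sum_{I:\,w(I)=t}[A_I], \tag{2}$$

where all the sets are nonempty.

There are two standard linear functionals on the span of the indicator functions of polyhedra, the two Euler characteristics (see [12]). The first equals $1$ on every nonempty polyhedron. The second equals $1$ on a nonempty polytope, $0$ on an unbounded polyhedron containing no line, and $(-1)^k$ on an affine space of dimension $k$.

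Applying the first to (2) gives (i) for finite $t$. The case $t=\infty$ follows by subtraction from $2^n$. Each $S_D$ lies in an orthant and so contains no line, while $\dim A_I=\nu(I)$. Applying the second functional to (2) therefore gives (ii).

Finally, $M_{II}$ and $M_{II}^T$ have the same kernel and hence the same range. If $M_{II}x=M_{II}^Ty=-q_I$, then $q_I^Tx=-y^TM_{II}x=q_I^Ty$. So transposition preserves $\nu$ and $w$, which proves (iii). □

Summing over $t$ gives the frequencies of the four cases.

**Corollary 2.** *Among the sets $I$ with $0<w(I)<\infty$, let $N_0$ have even nullity and $N_1$ have odd nullity. The numbers of orientations in the four cases are*

| (A) | (B.a) | (B.b) | (B.c) |
|---|---|---|---|
| $N_0-N_1$ | $\#\{I:w(I)=\infty\}$ | $\#\{I:w(I)=0\}$ | $2N_1$ |

Thus the four probabilities can be estimated by Gaussian elimination on random principal systems, without solving any LCP.

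## 3 The positive definite LCP

We now bound the size of the q-value for integer data.

**Theorem 3.** *Let the entries of $M$ and $q$ be integers of magnitude at most $U$, and let $M+M^T$ be positive definite. Given $0<\delta<1$, put $\Lambda=\log(4n/\delta)$. There is a number $\lambda\in(0,1]$, with*

$$\log(1/\lambda)=O(\Lambda\log\Lambda\,\log(nU)),$$

*such that the following hold together with probability at least $1-\delta$.*

i. *$x^TDMDx\ge\lambda\|x\|^2$ for all $x\ge0$.*

ii. *The solution of $LCP_D$ satisfies $\|x\|\le\|q\|/\lambda$, and $v(D)\le\|q\|^2/\lambda$.*

*Conversely, for every integer $a\ge2$ there are such data, with $U=a^2+1$, for which $v(D)\ge a^{\log_2n-4}$ with probability at least $1-\exp(-\sqrt n/\log_2n)$.*

With $\delta=1/n$, the upper bound is $(nU)^{O(\log n\log\log n)}$. For $U\ge n$, the lower bound is $(nU)^{\Omega(\log n)}$. We do not know whether the factor $\log\log n$ is needed. Note that $DMD$ has the same singular values as $M$, and the smallest may be exponentially small. What random signs achieve is to keep the nearly singular directions out of the nonnegative orthant.

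The theorem rests on the following lemma. It is known that a determinant bound limits the *number* of small eigenvalues of an integer matrix [13]. We show that random deletion removes all the very small ones. The argument is in the spirit of Karger's sampling in matroids [9], but a log-determinant replaces the rank, and deletion rates depend on scale. We take $\lambda_{\min}=\infty$ for an empty matrix.

**Lemma 4.** *Let $P$ be a symmetric positive definite integer matrix of order at most $n$, and let $B\ge\max\{16n,\|P\|+2\}$. Let $0<\gamma\le1/2$, $0<\delta<1$, and $\Lambda=\gamma^{-1}\log(4n/\delta)$. Delete each index independently with probability $\gamma$, and let $I$ be the remaining set. With probability at least $1-\delta$,*

$$\lambda_{\min}(P_{II})\ge B^{-O(\Lambda\log\Lambda)} .$$

**Proof.** Choose an integer $T=O(\Lambda\log\Lambda)$ with $T/H\ge2\Lambda$, where $H=1+\frac12+\dots+\frac1T$. Put

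$$\rho=\gamma/H,\qquad \epsilon=B^{-2T-1/2},\qquad \tilde P=P+\epsilon\,\mathrm{Id}.$$

For an index set $J$ and $0<\omega\le1$, define

$$G=G(J)=(\tilde P_{JJ})^{-1},\qquad \Phi_\omega(J)=\log\det(\mathrm{Id}+\omega G)\ge0 .$$

*Two inequalities.* For $j\in J$, let $c_\omega$ be the minimum of $x^T(\tilde P_{JJ}+\omega\,\mathrm{Id})x$ subject to $x_j=1$. Then $c_0=1/G_{jj}$. Hence $G_{jj}\le1/\epsilon$, and $G_{jj}$ cannot increase when other indices are deleted. Also $c_\omega\ge c_0+\omega$. The Schur complement formula now gives

$$\Phi_\omega(J)-\Phi_\omega(J\setminus\{j\})=\log(c_\omega/c_0)\ge\log(1+\omega G_{jj}). \tag{3}$$

Next, for every partition $J=R\cup K$ we claim that

$$\Phi_\omega(J)\le|R|\log B+2\omega\operatorname{tr}G_{KK}. \tag{4}$$

By Fischer's inequality,

$$\Phi_\omega(J)\le\log\det(\mathrm{Id}+\omega G_{RR})+\omega\operatorname{tr}G_{KK}.$$

Put $C=\tilde P_{RR}^{-1/2}\tilde P_{RK}$. Then $C^TC\preceq\tilde P_{KK}$, so $\|C\|^2\le B$. Block inversion gives $G_{RR}=\tilde P_{RR}^{-1/2}(\mathrm{Id}+CG_{KK}C^T)\tilde P_{RR}^{-1/2}$. Since $P$ is integral, $\det\tilde P_{RR}\ge\det P_{RR}\ge1$. Therefore

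$$\begin{aligned}\det(\mathrm{Id}+\omega G_{RR})&=\frac{\det(\tilde P_{RR}+\omega\,\mathrm{Id}+\omega CG_{KK}C^T)}{\det\tilde P_{RR}}\\&\le\det(B\,\mathrm{Id}+\omega CG_{KK}C^T)\le B^{|R|}\exp(\omega\operatorname{tr}G_{KK}).\end{aligned}$$

This proves (4). It is the only place where integrality is used.

*An adaptive deletion process.* Let $\omega_k=B^{-2k}$, and let $J_0$ contain all indices. Stage $k=0,\dots,T-1$ visits the indices of $J_k$ once each, in a fixed order.

When $j$ is visited, compute $G$ for the current set. The *level* of $j$ is the largest integer $d$ with $\omega_kG_{jj}\ge B^{2d-1}$. Call $j$ *high* if $d\ge1$, and in that case delete it with probability $\rho/d$. The set remaining at the end of the stage is $J_{k+1}$.

Levels are at most $T$, because $G_{jj}\le1/\epsilon<B^{2T+1}$. The level of an index falls by at least one between successive visits. So the deletion probabilities applied to any one index add up to at most $\rho H=\gamma$.

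We can therefore couple the process with $I$. Take independent uniform variables $\xi_j\in[0,1]$ and counters $u_j=0$. To delete $j$ with conditional probability $p$, replace $u_j$ by $u_j+p(1-u_j)$ and delete $j$ if $\xi_j\le u_j$. The counters never exceed $\gamma$, so $I=\{j:\xi_j>\gamma\}$ is contained in $J_T$. Hence $\lambda_{\min}(P_{II})\ge\lambda_{\min}(P_{J_TJ_T})$.

*Progress in one stage.* Let

$$a_k=E\,\Phi_{\omega_k}(J_k),\qquad b_k=E\,\Phi_{\omega_k}(J_{k+1}).$$

Take $G=G(J_{k+1})$ and $g_j=\omega_kG_{jj}$. Split $J_{k+1}$ into $R=\{j:g_j\ge B\}$ and its complement $K$.

By (3), a visit to a high index of level $d$ lowers $\Phi_{\omega_k}$ in expectation by at least $(\rho/d)(2d-1)\log B\ge\rho\log B$. Every index in $R$ was high when it was visited. Thus

$$a_k-b_k\ge\rho\log B\cdot E|R|. \tag{5}$$

For $j\in K$, (3) gives $\Phi_{\omega_k}(J_{k+1})\ge\log(1+g_j)\ge g_j/(2B)$. Consequently

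$$2\omega_{k+1}\operatorname{tr}G_{KK}=\frac2{B^2}\sum_{j\in K}g_j\le\frac{4n}B\,\Phi_{\omega_k}(J_{k+1})\le\frac14\,\Phi_{\omega_k}(J_{k+1}).$$

Apply (4) with $\omega=\omega_{k+1}$, take expectations, and use (5). We obtain

$$\rho\,a_{k+1}\le a_k-(1-\rho/4)\,b_k .$$

Since $a_{k+1}\le b_k$, it follows that

$$a_{k+1}\le \frac{a_k}{1+3\rho/4}\le e^{-\rho/2}a_k .$$

*Conclusion.* By (4) with $K$ empty, $a_0\le n\log B$. If $\lambda_{\min}(P_{J_TJ_T})\le\epsilon$, then

$$\Phi_{\omega_T}(J_T)\ge\log\frac{\omega_T}{2\epsilon}=\log\frac{\sqrt B}2\ge\frac14\log B .$$

By Markov's inequality this has probability at most $4ne^{-\rho T/2}\le\delta$. □

We now prove Theorem 3.

**Proof.** Apply Lemma 4 to $P=M+M^T$, with $\gamma=1/2$, $B=16nU$, and failure probability $\delta/(2n)$. Let $\lambda_0\le1$ be the resulting lower bound on $\lambda_{\min}(P_{II})$.

Consider the $2n$ auxiliary problems $LCP(P,p)$, where $p$ is a signed unit coordinate vector. For each of them, $w(I)\le1/\lambda_{\min}(P_{II})$. By Theorem 1(i) and a union bound, with probability at least $1-\delta$ all $2n$ problems have $v(D)\le1/\lambda_0$.

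Fix such a $D$, and let $y$ solve the oriented problem for $p$, so that $y^TPy\le1/\lambda_0$. If $Dx\ge0$, then $x^T(Py+p)\ge0$. Hence

$$-p^Tx\le x^TPy\le\sqrt{x^TPx/\lambda_0}.$$

Letting $p$ vary gives $\|x\|^2\le 2n\,x^TMx/\lambda_0$. This is (i) with $\lambda=\lambda_0/(2n)$. Statement (ii) follows because a solution satisfies $\lambda\|x\|^2\le x^TMx=-q^Tx\le\|q\|\,\|x\|$.

For the converse, define the $m\times m$ matrix $F$ by $(Fx)_j=x_j-ax_{j+1}$, with $x_{m+1}=0$. Put $W=F^TF$ and $c=(-1,0,\dots,0)^T$. The entries of $W$ have magnitude at most $a^2+1$. The first row of $F^{-1}$ is $(1,a,\dots,a^{m-1})$, so

$$c^TW^{-1}c\ge a^{2(m-1)}. \tag{6}$$

Take $m=\lfloor\frac12\log_2n\rfloor$. Let $(M,q)$ be the direct sum of $\lfloor n/m\rfloor$ copies of $(W,c)$, padded with an identity block and zeros. There are at least $n/\log_2n$ copies. A uniform set $I$ contains each one entirely with probability at least $n^{-1/2}$, independently of the others. If it contains one, then $w(I)\ge a^{2(m-1)}\ge a^{\log_2n-4}$. Theorem 1(i) transfers this bound to $v(D)$. □

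Taking $m=n$ in (6) shows that a single orientation can have $v(D)=U^{\Omega(n)}$.

## 4 The interior-point algorithm

We recall what we need from [18]. For data $(M,q)$, the algorithm works on the model

$$\begin{gathered}s=Mx+q\tau+\bar r\theta,\qquad \kappa=-q^Tx+\bar z\theta,\\ \bar r^Tx+\bar z\tau=\bar n,\qquad (x,\tau,s,\kappa)\ge0 .\end{gathered}$$

Here $e$ is the vector of ones, $\sigma=1+\max\{0,\max_i((M+M^T)e)_i\}$, and

$$\bar r=\sigma e-Me-q,\qquad\bar z=q^Te+\sigma,\qquad\bar n=(n+1)\sigma-e^TMe\ge n+1 .$$

The first phase keeps $\theta\ge0$. Its gap parameter $\mu$ starts at $\sigma$ and satisfies

$$(n+1)\mu=x^Ts+\tau\kappa=x^TMx+\bar n\theta. \tag{7}$$

The iterates stay near the central path, so $\tau\kappa=\Omega(\mu)$. Each full iteration multiplies $\mu$ by $1-\Omega(1/\sqrt n)$. The phase ends when $\theta=0$, and at that point $\kappa\le\bar n$ by [18, equation (2)]. The second phase starts from the feasible point $(x/\tau,s/\tau)$ and reduces its gap at the same rate.

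**Theorem 5.** *Under the assumptions of Theorem 3, let $D$ satisfy its statement (i), and suppose that $Dq\not\ge0$. Then $LCP_D$ is in Case (A), and Ye's algorithm*

i. *reaches an exactly feasible interior point in $O(\sqrt n\log(nU/\lambda))$ iterations;*

ii. *reaches a feasible point with gap at most $\varepsilon\le1$ in $O(\sqrt n\log(nU/(\lambda\varepsilon)))$ iterations.*

If $Dq\ge0$, then $x=0$ is the solution. Taking $\delta=1/n$ in Theorem 3, the bound in (i) becomes

$$O(\sqrt n\,\log n\,\log\log n\,\log(nU)).$$

The algorithm is unchanged and need not know $\lambda$. We make no claim about the number of iterations needed to identify an exact complementary solution.

**Proof.** Write $(M,q)$ for the oriented data, and write "poly" for any positive quantity bounded by $(nU)^{O(1)}$. Since $M$ is positive definite, there is a feasible interior [6]. The solution is nonzero, so its q-value is negative. We are therefore in Case (A).

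Choose $i$ with $q_i\le-1$. At every iterate of the first phase, including the last, $s_i\ge0$ implies

$$\tau\le(Mx)_i+\bar r_i\theta .$$

By (7) and Theorem 3(i), we also have $\theta\le\mu$ and $\lambda\|x\|^2\le(n+1)\mu$. Hence

$$1\le\bar n=\bar r^Tx+\bar z\tau\le\mathrm{poly}\cdot(\|x\|+\theta)\le\mathrm{poly}\cdot\left(\sqrt{\mu/\lambda}+\mu\right).$$

Thus $\mu\ge\lambda/\mathrm{poly}$ throughout the first phase. Since $\mu$ starts at $\sigma\le\mathrm{poly}$ and decreases geometrically, (i) follows.

At the end of the phase, $\tau=\Omega(\mu/\kappa)=\Omega(\mu/\bar n)$. The second phase therefore starts with gap

$$x^Ts/\tau^2\le\mathrm{poly}/\mu\le\mathrm{poly}/\lambda ,$$

which proves (ii). □

Theorem 3(ii) also applies to the one-phase model in [18, Section 4]. For these orientations, its parameter $\epsilon$ can be taken as $\lambda/\mathrm{poly}$ in place of $2^{-L}$.

## 5 A convex quadratic programming model

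The optimality conditions of a convex quadratic program form an LCP with

$$M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix},\qquad Q=Q^T\succeq0, \tag{8}$$

where $A$ may be absent. An orientation chooses the sign of each variable and the direction of each constraint. Here $M+M^T$ may be singular, and Cases (A) and (B.c) behave differently.

**Theorem 6.**

i. *Let $M$ have the form (8), and let the entries of $M$ and $q$ be integers of magnitude at most $U$. Given $0<\delta<1$, put $\Lambda=\sqrt n\,\delta^{-1}\log(4n/\delta)$. With probability at least $1-\delta$, either $LCP_D$ has no feasible interior, or it has a solution with*
$$\|x\|+v(D)\le(nU)^{O(\Lambda\log\Lambda)} .$$

ii. *For infinitely many $n$ there are data of this form, with $U=5$, such that with probability tending to one $LCP_D$ is in Case (B.c) and $v(D)=2^{\Omega(n/\log n)}$.*

The fraction $\delta$ in (i) is measured against all orientations, so (i) is informative when a feasible interior is not rare. By Theorem 1(ii), a feasible interior exists with probability at least $1-2\Pr(M_{II}\text{ is singular})$. We do not know whether (i) extends to every monotone matrix.

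**Proof.** *Proof of (i).* We first show that a symmetric positive semi-definite integer matrix $P$, of order at most $n$ and norm at most $2n^2U^2$, satisfies

$$\Pr(0<\lambda_{\min}(P_{II})<\lambda)\le\delta/2,\qquad\lambda=(nU)^{-O(\Lambda\log\Lambda)}, \tag{9}$$

when $I$ is uniform.

Let $\pi(p)$ be the probability that a principal submatrix is singular when each index is chosen independently with probability $p$. Put $\gamma=\delta/(8\sqrt n)$ and $p=1/(2(1-\gamma))$. Generate $I$ by choosing a set $I'$ with density $p$ and then deleting each of its indices with probability $\gamma$. Apply Lemma 4, with failure probability $\delta/4$, whenever $P_{I'I'}$ is nonsingular. This gives

$$\Pr(\lambda_{\min}(P_{II})<\lambda)\le\pi(p)+\delta/4 .$$

By Cauchy–Schwarz, the total variation distance between the product measures with densities $p$ and $1/2$ is at most

$$\tfrac12\sqrt{(1+(2p-1)^2)^n-1}\le\delta/4 .$$

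Thus $\pi(p)\le\pi(1/2)+\delta/4$. Subtracting $\pi(1/2)$ proves (9).

Now split $I=J\cup K$ according to the blocks of (8), and put

$$P_1=Q_{JJ}+A_{KJ}^TA_{KJ},\qquad P_2=A_{KJ}A_{KJ}^T .$$

A null vector of either matrix, padded with zeros, is a null vector of $M_{II}$. For fixed $K$, the matrix $P_1$ is a uniform principal submatrix of a matrix covered by (9). The same is true of $P_2$ for fixed $J$. So, outside an event of probability $\delta$, nonsingularity of $M_{II}$ implies $P_1\succeq\lambda\,\mathrm{Id}$ and $P_2\succeq\lambda\,\mathrm{Id}$.

Suppose these two inequalities hold. Let $(y,z)$ be a unit vector, split along $J$ and $K$, whose image under $M_{II}$ has norm $\eta\le1$. Then

$$y^TQ_{JJ}y\le\eta,\qquad\|A_{KJ}y\|\le\eta,\qquad\|Q_{JJ}y-A_{KJ}^Tz\|\le\eta .$$

It follows that $\lambda\|y\|^2\le2\eta$ and

$$\lambda\|z\|^2\le\|A_{KJ}^Tz\|^2\le2\|Q\|\eta+2\eta^2\le(2nU+2)\eta .$$

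Adding these gives $\|M_{II}^{-1}\|\le(2nU+4)/\lambda$.

To pass to orientations, choose $q'$ near $q$ such that every singular principal system is inconsistent. This excludes only finitely many proper subspaces. For $q'$, every set $A_I$ is empty or a point. By (1), so is every $S_D$, being a convex subset of a finite set. Moreover, (1) says that the solutions over all orientations coincide, with multiplicity, with the solutions of the nonsingular principal systems. Hence at most $\delta2^n$ orientations have a solution of norm greater than

$$r=(\|q\|+1)(2nU+4)/\lambda .$$

An orientation with a feasible interior for $q$ remains feasible for all nearby $q'$. Let $q'\to q$ along a sequence on which the exceptional set of orientations is constant. For every other orientation with a feasible interior, a limit point of the solutions solves $LCP_D$ and has norm at most $r$. Then $v(D)\le\|q\|\,r$, which proves (i).

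*Proof of (ii).* Take $(W,c)$ from (6) with $a=2$, and repeat each of its $m$ indices $k=\lceil2\log_2m\rceil$ times. That is, let $n=mk$, $M=Z^TWZ$ and $q=Z^Tc$, where $Z$ has $k$ copies of each unit column.

With probability at least $1-m2^{-k}\ge1-1/m$, a uniform set $I$ contains a copy of every index. In that case $w(I)=c^TW^{-1}c\ge4^{m-1}$. By Theorem 1(i), $v(D)$ takes this finite value with probability at least $1-1/m$.

With probability tending to one, two copies of some index receive opposite signs. Their slack variables are equal, so both must vanish at every feasible point. There is then no feasible interior, and the problem is in Case (B.c). □
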